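# Online matrix prediction for sparse loss matrices and drifting comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization over positive semidefinite matrices with diagonal entries at most $\beta$ and trace at most $\tau$. Each loss matrix has at most $k$ nonzero rows and entries in $[-g,g]$. Moridomi, Hatano, Takimoto and Tsuda proved regret $O(gk^2\sqrt{\beta\tau T})$ against a fixed matrix. We allow the Gram vectors of the comparator to move, and we determine the minimax regret up to absolute constants under a budget on their $p$-variation, for every $p\ge1$. In particular, $S\ge k$ arbitrary replacements of single vectors give regret $O(gk^{3/2}\sqrt{\beta(\tau+\beta S)T})$, with no logarithmic factor. For $p\ge2$, an efficient log-determinant algorithm attains the minimax rate. For $p<2$ it loses a logarithmic factor in the drift term, and this loss is unavoidable in polynomial time if planted constraint satisfaction is hard.

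**Keywords:** Online matrix prediction, log-determinant, dynamic regret, Grothendieck's inequality

## 1. Introduction

A recommender that answers one user–item query per round maintains, in effect, a matrix of which one entry is tested at a time. Hazan et al. (2012) reduced such tasks to online linear optimization (OLO) over positive semidefinite matrices with sparse losses. Building on Christiano (2014), Moridomi et al. (2014) analyzed follow the regularized leader (FTRL) with the log-determinant for this problem. Their bound $O(gk^2\sqrt{\beta\tau T})$ is free of the logarithm of the dimension. Later versions cover $\ell_1$-bounded losses (Moridomi et al., 2017) and side information (Liu et al., 2020).

These theorems compare the algorithm with one fixed matrix. Such a matrix is the Gram matrix of vectors describing the users and the items, so no user may ever change taste. Restarting the algorithm at each change is expensive, because it forgets the other users as well.

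We show that replacing one vector costs no more than learning one additional vector, up to a constant factor. Our contributions are the following.

1. We determine the minimax regret for comparators whose Gram vectors have bounded $p$-variation, with constants independent of all parameters, including $p$ (Theorem 4). A single algorithm, which takes exponential time, attains it without knowing $p$ or the budget.
2. We attain the same rate efficiently for $p\ge2$. Under the hypotheses of the main theorem of Moridomi et al. (2014), the same method extends their bound to drifting comparators and lowers it for fixed ones (Theorem 3).
3. Under a hardness assumption, we prove that the logarithm lost by the efficient algorithm for $p<2$ cannot be removed (Theorem 5).

Table 1 compares the bounds for online max cut with $n$ vertices, when the comparator moves a vertex across the cut $S$ times.

**Table 1: Regret bounds for online max cut with $S$ moves**

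| Method | Regret bound | Efficient |
|---|---|---|
| log-determinant (Christiano, 2014; Moridomi et al., 2014) | $O(\sqrt{nT})$, only for $S=0$ | yes |
| the same, with restarts | $\tilde O(\sqrt{n(S+1)T})$ | yes |
| exponential weights on all sequences | $O(\sqrt{(n+S\log(nT))T})$ | no |
| lifted log-determinant (this paper) | $O(\sqrt{nT}+\sqrt{ST}\log(2T/S))$ | yes |
| entropy on the cube (this paper) | $O(\sqrt{(n+S)T})$ | no |

## 2. Preliminaries

We write $\mathbb S^{N\times N}$ for the symmetric matrices, $\mathbb S_+^{N\times N}$ for the positive semidefinite ones, and $\mathrm E$ for the identity. Further, $L\bullet X=\sum_{i,j}L_{i,j}X_{i,j}$, the $i$-th row of $L$ is $L_i$, and $\|\cdot\|$ is the Euclidean norm. All constants hidden by $O(\cdot)$ are absolute. We use four standard facts.

**(F1)** For every finite set $F$ of unit vectors there are jointly distributed random signs $\sigma(u),\sigma'(u)$, $u\in F$, with $2\,\mathbb E[\sigma(u)\sigma'(u')]=\langle u,u'\rangle$ for all $u,u'\in F$. This is the dual form of Grothendieck's inequality, whose constant is less than 2 (Krivine, 1979).

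**(F2)** Distributions on a finite set satisfy $\sum(\sqrt{q'}-\sqrt q)^2\le \mathrm{KL}(q'\|q)\le\sum(q'-q)^2/q$.

**(F3)** Independent uniform signs $\varepsilon_t$ satisfy $\mathbb E|\sum_t\varepsilon_ta_t|\ge\|a\|/\sqrt2$ (Szarek, 1976).

**(F4)** For losses in an interval of length $\Delta$, exponential weights with rate $\lambda$ has regret at most $\lambda^{-1}\log(1/w)+\lambda\Delta^2T/8$ against an expert of prior weight $w$ (Cesa-Bianchi and Lugosi, 2006).

## 3. Online linear optimization

### 3.1. OLO with drifting comparators

The decision set $\mathcal K\subseteq\mathbb S_+^{N\times N}$ is nonempty, compact and convex. In round $t\in[T]$ the algorithm picks $X_t\in\mathcal K$, then sees $L_t$ and pays $L_t\bullet X_t$. Its regret against $U_1,\dots,U_T\in\mathcal K$ is $\sum_tL_t\bullet(X_t-U_t)$. Define

$$\mathcal K_{\beta,\tau}=\{X\in\mathbb S_+^{N\times N}: X_{i,i}\le\beta\ \forall i,\ \mathrm{Tr}(X)\le\tau\},$$

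$$\mathcal L_{k,g}=\{L\in\mathbb S^{N\times N}: |L_{i,j}|\le g\ \forall i,j,\ \text{at most $k$ rows are nonzero}\}.$$

The upper bounds of our main theorem hold for the larger, convex loss space

$$\bar{\mathcal L}_{k,g}=\Big\{L\in\mathbb S^{N\times N}: |L_{i,j}|\le g,\ \|L_i\|_1\le gk\ \ \forall i,j,\ \ \sum_i\|L_i\|_1\le gk^2\Big\}.$$

Its members satisfy

$$\|L\|_{\mathrm{Fr}}^2\le g^2k^2,\qquad \sum_i\|L_i\|_1^2\le g^2k^3,\qquad \sum_{i,j}|L_{i,j}|\le gk^2. \tag{1}$$

**Definition 1 (Variation).** A *realization* of $U_1,\dots,U_T$ is a family of vectors $v_i(t)$, in a Euclidean space of any dimension, with $U_t(i,j)=\langle v_i(t),v_j(t)\rangle$. For $1\le p<\infty$, its $p$-variation is

$$V_p=\sum_{i=1}^N\ \max_{r,\ t_0<\dots<t_r}\ \sum_{s=1}^r\|v_i(t_s)-v_i(t_{s-1})\|^p .$$

For $\mathcal K\subseteq\mathcal K_{\beta,\tau}$, a *$(p,S)$-sequence* is a sequence in $\mathcal K$ that has a realization with $V_p\le(2\sqrt\beta)^pS$.

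A *change* is a pair $(i,t)$ with $v_i(t+1)\ne v_i(t)$. No increment exceeds $2\sqrt\beta$. Hence the class of $(p,S)$-sequences grows with $p$, and it always contains the sequences with at most $S$ changes.

For $k\le S\le kT$ we put

$$m=\Big\lfloor\log_2\frac{kT}{S}\Big\rfloor,\qquad \gamma_j=2^{j(1/2-1/p)},\qquad \Gamma_p=\sum_{j=0}^m\gamma_j,$$

$$\mathcal R_p(S)=gk^{3/2}\sqrt{\beta T}\,\Big(\sqrt\tau+\Gamma_p\sqrt{\beta S}\Big). \tag{2}$$

For fixed $p$, the order of $\Gamma_p$ is $1$ if $p<2$, is $\log(2kT/S)$ if $p=2$, and is $(kT/S)^{1/2-1/p}$ if $p>2$.

We call an algorithm *efficient* if, for $\mathcal K$ given by linear matrix inequalities, each round consists of $O(1)$ semidefinite or determinant maximization problems of polynomial size. As in the earlier work, we treat these convex problems as solved exactly.

### 3.2. Removing the constraint

An *unconstrained* algorithm may predict any $Y_t\in\mathbb R^{N\times N}$. The next lemma is a form of the reduction of Cutkosky and Orabona (2018).

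**Lemma 1 (Constraint reduction).** *Suppose that an unconstrained algorithm has regret at most $R$ against $U_1,\dots,U_T\in\mathcal K$ for all losses in $\bar{\mathcal L}_{k,g}$. It can be converted, without reference to the $U_t$, into an algorithm that predicts in $\mathcal K$ and has regret at most $2R$. The conversion preserves efficiency.*

**Proof.** Let $(X_t,A_t)$ be a saddle point of $\min_{X\in\mathcal K}\max_{A\in\bar{\mathcal L}_{k,g}}A\bullet(Y_t-X)$. Predict $X_t$, and pass the loss $(L_t+A_t)/2\in\bar{\mathcal L}_{k,g}$ to the unconstrained algorithm. Since $-L_t\in\bar{\mathcal L}_{k,g}$,

$$-L_t\bullet(Y_t-X_t)\le A_t\bullet(Y_t-X_t)\le A_t\bullet(Y_t-U_t).$$

Thus $L_t\bullet(X_t-U_t)\le(L_t+A_t)\bullet(Y_t-U_t)$, and we sum over $t$. The set $\bar{\mathcal L}_{k,g}$ is a projection of a polytope with $O(N^2)$ constraints, so the saddle point is found by semidefinite programming. ∎

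## 4. Regret for sparse loss OLO (earlier results)

### 4.1. Fixed comparators

Let $R_\epsilon(X)=-\log\det(X+\epsilon\mathrm E)$ for $\epsilon>0$, and let $\Theta_t$ be the set of nonzero rows of $L_t$.

**Theorem 1 (Moridomi et al., 2014, Theorem 5).** *Let $L_t\in\mathcal L_{k,g}$, and let $\sum_{i\in\Theta_t}X_{i,i}\le\mu$ for all $t$ and $X\in\mathcal K$. The regret of FTRL with regularizer $R_\epsilon$ and rate $\eta$ against a fixed $U\in\mathcal K$ is at most*

$$H_0/\eta+36e^2\eta g^2k^2(\mu+k\epsilon)^2T,\qquad H_0=R_\epsilon(U)-\min_{\mathcal K}R_\epsilon .$$

On $\mathcal K_{\beta,\tau}$ this gives $O(gk^2\sqrt{\beta\tau T})$. The later version has the same order on $\mathcal L_{k,g}$ but admits more losses.

**Theorem 2 (Moridomi et al., 2017).** *On $\mathcal K_{\beta,\tau}$, if $\sum_{i,j}|L_t(i,j)|\le g_1$ for all $t$, then FTRL with the log-determinant has regret $O(g_1\sqrt{\beta\tau T})$ against a fixed matrix.*

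The loss space of Theorem 2 is exactly $\bar{\mathcal L}_{1,g_1}$. For online local learning, Awasthi et al. (2015) replaced Christiano's entropy argument by a computation with the inverse Hessian. We follow their approach in Section 5.2.

### 4.2. Changing comparators

Restart schemes (György et al., 2012) pay the static bound on each segment on which the comparator is constant. This multiplies $\tau$ by $S+1$. Path-length bounds (Zinkevich, 2003; Herbster and Warmuth, 2001; Zhang et al., 2018) charge a norm of $U_{t+1}-U_t$. Moving one vertex changes a cut matrix by $\Theta(\sqrt n)$ in every Schatten norm, so these norms make a single move expensive.

Tracking can also be reduced to a static problem in a larger space (Jacobsen and Orabona, 2024). The closest work of this kind is that of Herbster et al. (2020). They treat switching in multitask learning as matrix completion, using a tree kernel on the local time of each task. Section 5.2 combines this idea with a log-determinant in the spirit of Liu et al. (2020). To get tight bounds, we drive the clocks by the losses, truncate the tree and weight its levels.

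Section 5.1 takes a different route. It uses the principle of Herbster and Warmuth (2001) that mirror descent tracks well on a set where the gradient of the regularizer is controlled. It also uses Grothendieck's inequality, which Srebro and Shraibman (2005) applied to matrix learning, and the standard aggregation over learning rates (Zhang et al., 2018). The new ingredient is the set on which mirror descent runs, namely the mixtures of weakly biased product distributions.

## 5. Regret for sparse loss OLO (new results)

### 5.1. Entropic regularization on the cube

Consider matrices $W_t(i,j)=\langle a_i(t),b_j(t)\rangle$, where all the vectors have norm at most 1. We define the *cost* of this family of vectors as

$$M=\sum_i\big(\|a_i(1)\|^2+\|b_i(1)\|^2\big)+\#\{\text{changes of }a\}+\#\{\text{changes of }b\}.$$

**Lemma 2 (Switching without a logarithm).** *There is an unconstrained algorithm such that, for all losses in $\bar{\mathcal L}_{k,g}$ and every such family,*

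$$\sum_tL_t\bullet(Y_t-W_t)\le37\,gk^{3/2}\sqrt{T\max(M,k)}.$$

**Proof.** Suppose first that $M$ is a known upper bound on the cost.

*The algorithm.* Let $\rho=1/(2\sqrt k)$. For $x,y\in[-1,1]^N$, let $P_{x,y}$ be the product distribution of $(\xi,\zeta)\in\{\pm1\}^N\times\{\pm1\}^N$ with means $\rho x$ and $\rho y$. Let $\mathcal Q$ be the convex hull of all $P_{x,y}$, and put $f_t=\xi^{\mathsf T}L_t\zeta$. Starting from the uniform distribution $q_1$, set

$$Y_t=8k\,\mathbb E_{q_t}[\xi\zeta^{\mathsf T}],\qquad q_{t+1}=\arg\min_{q\in\mathcal Q}\big(\eta\,\mathbb E_qf_t+\mathrm{KL}(q\|q_t)\big).$$

*The comparator.* Apply (F1) once, to the directions of all nonzero vectors $a_i(t),b_j(t)$ over all rounds. Put

$$x_i(t)=\|a_i(t)\|\,\sigma\Big(\frac{a_i(t)}{\|a_i(t)\|}\Big),\qquad y_j(t)=\|b_j(t)\|\,\sigma'\Big(\frac{b_j(t)}{\|b_j(t)\|}\Big),$$

with value 0 for a zero vector. Let $\nu_t\in\mathcal Q$ be the average of $P_{x(t),y(t)}$ over the signs. Then $8k\,\mathbb E_{\nu_t}[\xi\zeta^{\mathsf T}]=W_t$, so the regret equals $8k\sum_t(\mathbb E_{q_t}-\mathbb E_{\nu_t})f_t$.

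*One step.* Under $P_{x,y}$, write $\xi=\rho x+\bar\xi$ and $\zeta=\rho y+\bar\zeta$. This splits $f_t$ into four terms that are orthogonal in $L^2$. By (1),

$$\mathbb E f_t^2\le g^2k^2+2\rho^2g^2k^3+\rho^4g^2k^4=(5gk/4)^2 .$$

The bound extends to all of $\mathcal Q$ by linearity. Factor $q-q'=(\sqrt q-\sqrt{q'})(\sqrt q+\sqrt{q'})$ and use Cauchy–Schwarz and (F2). For $q,q'\in\mathcal Q$ this gives

$$|(\mathbb E_q-\mathbb E_{q'})f_t|\le\tfrac52gk\sqrt{\mathrm{KL}(q'\|q)} .$$

The first-order optimality condition for $q_{t+1}$ reads

$$\eta(\mathbb E_{q_{t+1}}-\mathbb E_{\nu_t})f_t\le \mathrm{KL}(\nu_t\|q_t)-\mathrm{KL}(\nu_t\|q_{t+1})-\mathrm{KL}(q_{t+1}\|q_t).$$

Combining the last two inequalities with $cz-z^2\le c^2/4$, we obtain

$$\eta(\mathbb E_{q_t}-\mathbb E_{\nu_t})f_t\le \mathrm{KL}(\nu_t\|q_t)-\mathrm{KL}(\nu_t\|q_{t+1})+\tfrac{25}{16}\eta^2g^2k^2. \tag{3}$$

*The price of a change.* Let $\phi=\log(\nu_{t+1}/q_{t+1})$. Since $\mathrm{KL}(\nu_t\|q_{t+1})=\mathrm{KL}(\nu_t\|\nu_{t+1})+\mathbb E_{\nu_t}\phi$, we have

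$$\mathrm{KL}(\nu_{t+1}\|q_{t+1})-\mathrm{KL}(\nu_t\|q_{t+1})\le(\mathbb E_{\nu_{t+1}}-\mathbb E_{\nu_t})\phi. \tag{4}$$

Flipping one coordinate multiplies the probability of a point by at most $(1+\rho)/(1-\rho)$. This holds for every $P_{x,y}$, hence for every member of $\mathcal Q$. As $\rho\le1/2$, one flip therefore changes $\phi$ by at most $2\log\frac{1+\rho}{1-\rho}\le5\rho$.

Couple $\nu_t$ and $\nu_{t+1}$ by drawing the same signs $\sigma,\sigma'$ and then coupling each coordinate optimally. Coordinates whose vector did not change always agree. Each of the others disagrees with probability at most $\rho$. So (4) is at most $5\rho^2$ times the number of changes at time $t$.

*Summation.* By convexity of KL and (F2) in each coordinate,

$$\mathrm{KL}(\nu_1\|q_1)\le\rho^2\sum_i\big(\|a_i(1)\|^2+\|b_i(1)\|^2\big).$$

Summing (3) now bounds the regret by

$$8k\Big(\frac{5\rho^2M}{\eta}+\frac{25}{16}\eta g^2k^2T\Big),$$

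which is at most $23gk^{3/2}\sqrt{MT}$ for the best $\eta$.

*Unknown cost.* The cost never exceeds $2NT$. For $r=0,\dots,\lceil\log_2(2NT)\rceil$, run a copy tuned for cost $k2^r$. Average their predictions by exponential weights, with prior proportional to $2^{-r}$ and $\lambda=1/(gk^2\sqrt T)$. Every predicted entry lies in $[-2,2]$, so every loss lies in $[-2gk^2,2gk^2]$. By (F4), the regret against copy $r$ is at most

$$gk^2\sqrt T\,\big((r+1)\log2+2\big)\le3gk^{3/2}\sqrt{k2^rT}.$$

Take the least $r$ with $k2^r\ge M$. Then $k2^r\le2\max(M,k)$, and $26\sqrt2<37$. ∎

A chaining argument passes from changes to $p$-variation. It affects only the analysis.

**Lemma 3 (Chaining).** *Let $Y_t$ be as in Lemma 2. For all $p\ge1$ and $k\le S\le kT$, the predictions $24\beta Y_t$ have regret $O(\mathcal R_p(S))$ against every $(p,S)$-sequence.*

**Proof.** For $j\ge0$ define a lazy copy $v^j$ of the realization. Start from $v_i^j(1)=v_i(1)$. Put $v_i^j(t)=v_i(t)$ if $\|v_i(t)-v_i^j(t-1)\|>2\sqrt\beta\,2^{-j}$, and $v_i^j(t)=v_i^j(t-1)$ otherwise. Then $\|v_i^j(t)-v_i(t)\|\le2\sqrt\beta\,2^{-j}$ always. By the bound on $V_p$, the family $v^j$ has at most $S2^{jp}$ changes.

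Let $J=\lfloor m/p\rfloor$ and $v^{-1}=0$, and let $U_t^j$ be the Gram matrix of $v^j(t)$. For $0\le j\le J$, let $W_t^j$ be given by the vectors

$$a_i=\frac{v_i^j-v_i^{j-1}}{6\sqrt\beta\,2^{-j}},\qquad b_i=\frac{v_i^j+v_i^{j-1}}{2\sqrt\beta}.$$

They have norm at most 1 and cost at most $\tau/\beta+3S2^{jp}$. The symmetric part of $12\beta2^{-j}W_t^j$ is $U_t^j-U_t^{j-1}$. For $j>J$ put $W_t^j=0$, which has cost 0. Since $L_t$ is symmetric, Lemma 2 gives

$$\begin{aligned}\sum_tL_t\bullet(24\beta Y_t-U_t^J)&=\sum_{j\ge0}12\beta2^{-j}\sum_tL_t\bullet(Y_t-W_t^j)\\&\le444\,gk^{3/2}\beta\sqrt T\Big(2\sqrt{\tau/\beta}+\sqrt{3S}\sum_{j=0}^J2^{jp(1/2-1/p)}+\sqrt k\Big).\end{aligned}$$

The integers $\lfloor jp\rfloor$ for $0\le j\le J$ are distinct and at most $m$, and $2^{jp(1/2-1/p)}\le\sqrt2\,\gamma_{\lfloor jp\rfloor}$. So the last sum is at most $\sqrt2\,\Gamma_p$. As $k\le S$, the whole expression is $O(\mathcal R_p(S))$.

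Finally, the entries of $U_t^J-U_t$ are at most $4\beta2^{-J}\le8\beta2^{-m/p}$ in absolute value. By (1) and $kT<2^{m+1}S$,

$$\sum_tL_t\bullet(U_t^J-U_t)\le8gk^2\beta T2^{-m/p}\le8\sqrt2\,gk^{3/2}\beta\sqrt{ST}\,\gamma_m=O(\mathcal R_p(S)).\qquad∎$$

### 5.2. Log-determinant regularization

We first bound the quantity that governs the strong convexity of the log-determinant with respect to the loss.

**Lemma 4 (Local norm).** *Let $X\succeq0$ and $w\ge0$. Then $\mathrm{Tr}\big((L(X+w\mathrm E))^2\big)\le g^2k^2(\mu+w)^2$ in each of the following cases:*

1. *$L\in\mathcal L_{k,g}$ has nonzero rows $\Theta$, and $\sum_{i\in\Theta}X_{i,i}\le\mu$;*
2. *$L\in\bar{\mathcal L}_{k,g}$, all $X_{i,i}\le\beta$, and $\mu=k\beta$.*

**Proof.** In case 1, only the $\Theta\times\Theta$ block of $X+w\mathrm E$ matters. Its operator norm is at most $\mu+w$, and $\|L\|_{\mathrm{Fr}}\le gk$. In case 2, expand the square and use $|X_{i,j}|\le\beta$ with (1). This gives $\beta^2g^2k^4+2w\beta g^2k^3+w^2g^2k^2$. ∎

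The lifted FTRL has as parameters an integer $h\ge0$, positive numbers $\eta,\epsilon,w_0,\dots,w_h$, and $\theta\in\{0,1\}$. It also uses a *clock* for each row $i$. This is a nondecreasing sequence $c_i(t)\in\{0,\dots,T-1\}$ with $c_i(1)=0$, where $c_i(t)$ is determined by $L_1,\dots,L_{t-1}$.

We arrange the clock values in a tree with root 0, following the dyadic decomposition of Rademacher and Menshov. The *level* of $c\ge1$ is the largest $l\le h$ such that $2^l$ divides $c$. Its *parent* $c^-$ is $c-2^l$ if $l<h$, and 0 if $l=h$. Levels strictly increase along the path to the root, so a path meets each level at most once.

Let $\mathcal I=[N]\times\{0,\dots,T-1\}$ and $\mathcal I_0=[N]\times\{0\}$. We use two matrices.

- $\Phi_t\in\{0,1\}^{N\times\mathcal I}$ has, in row $i$, ones exactly at the $(i,c)$ with $c$ on the path from $c_i(t)$ to 0, ends included.
- $\Sigma$ is diagonal, with entry $\epsilon$ on $\mathcal I_0$ and $w_l$ at the indices of level $l$.

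Write $Z^0$ for the $\mathcal I_0\times\mathcal I_0$ block of a matrix $Z$ indexed by $\mathcal I$. Define

$$R(Z)=-\log\det(Z+\Sigma)+\frac\theta\epsilon\mathrm{Tr}(Z^0)+\sum_{a\notin\mathcal I_0}\frac{Z_{a,a}}{\Sigma_{a,a}},$$

$$\mathcal C_t=\{Z\succeq0:\Phi_sZ\Phi_s^{\mathsf T}\in\mathcal K\text{ for all }s\le t\},\qquad \tilde L_t=\Phi_t^{\mathsf T}L_t\Phi_t .$$

The algorithm predicts $X_t=\Phi_tZ_t\Phi_t^{\mathsf T}\in\mathcal K$, where $Z_t$ minimizes $F_t(Z)=R(Z)+\eta\sum_{s<t}\tilde L_s\bullet Z$ over $\mathcal C_t$. The matrices have order $NT$, so the algorithm is efficient.

**Lemma 5 (Lifted FTRL).** *Let $w=\epsilon+\sum_lw_l$, and assume $\mathrm{Tr}\big((L_t(X+w\mathrm E))^2\big)\le B^2$ for all $t$ and $X\in\mathcal K$. Let $u_i(c)$, $0\le c\le c_i(T)$, be vectors such that the Gram matrix $\hat U_t$ of $(u_i(c_i(t)))_i$ lies in $\mathcal K$ for every $t$. Let $D_l$ be the sum of $\|u_i(c)-u_i(c^-)\|^2$ over all $i$ and all $1\le c\le c_i(T)$ of level $l$. Then*

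$$\sum_tL_t\bullet(X_t-\hat U_t)\le\frac1\eta\Big(H+\sum_{l=0}^h\frac{D_l}{w_l}\Big)+\frac{\eta B^2T}{2},$$

*where $H=R^\theta(\hat U_1)-\min_{\mathcal K}R^\theta$ and $R^\theta(X)=R_\epsilon(X)+\theta\,\mathrm{Tr}(X)/\epsilon$.*

**Proof.** *Range of the regularizer.* Put $z_a=Z_{a,a}/\Sigma_{a,a}$ and $\kappa=\sum_{a\notin\mathcal I_0}\log\Sigma_{a,a}$. For $Z\succeq0$,

$$\sum_{a\notin\mathcal I_0}\big(z_a-\log(1+z_a)\big)\le R(Z)+\kappa-R^\theta(Z^0)\le\sum_{a\notin\mathcal I_0}z_a. \tag{5}$$

The left inequality is the Hadamard–Fischer inequality. The right one holds because the Schur complement of $Z^0+\epsilon\mathrm E$ in $Z+\Sigma$ dominates the remaining block of $\Sigma$.

The set $\mathcal C_t$ is closed and convex, and it contains $X\oplus0$ for each $X\in\mathcal K$. On it, $Z^0=\Phi_1Z\Phi_1^{\mathsf T}\in\mathcal K$ and the loss terms of $F_t$ are bounded. So $F_t$ is coercive on $\mathcal C_t$ by (5), and $Z_t$ exists.

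Let $Z^*$ be the Gram matrix of the vectors $u_i(0)$ at $(i,0)$, of $u_i(c)-u_i(c^-)$ at $(i,c)$ for $1\le c\le c_i(T)$, and of zero vectors elsewhere. Telescoping along paths gives $\Phi_tZ^*\Phi_t^{\mathsf T}=\hat U_t$. Hence $Z^*\in\mathcal C_T$, and (5) gives

$$R(Z^*)-R(Z_1)\le H+\sum_lD_l/w_l. \tag{6}$$

*Strong convexity.* Let $Z\in\mathcal C_t$ and $P=Z+\Sigma$. The second derivative of $R$ at $Z$ in a symmetric direction $\Delta$ is $\|P^{-1/2}\Delta P^{-1/2}\|_{\mathrm{Fr}}^2$. With $A=\Phi_tP\Phi_t^{\mathsf T}$, Cauchy–Schwarz gives

$$(\tilde L_t\bullet\Delta)^2\le\mathrm{Tr}(L_tAL_tA)\,\|P^{-1/2}\Delta P^{-1/2}\|_{\mathrm{Fr}}^2 .$$

The matrix $\Phi_t\Sigma\Phi_t^{\mathsf T}$ is diagonal with entries at most $w$. Thus $0\preceq A\preceq A'=X+w\mathrm E$ for some $X\in\mathcal K$, and

$$\mathrm{Tr}(L_tAL_tA)\le\mathrm{Tr}(L_tAL_tA')\le\mathrm{Tr}(L_tA'L_tA')\le B^2 .$$

By the optimality of $Z_t$ and Taylor's formula, every $Z\in\mathcal C_t$ satisfies

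$$F_t(Z)\ge F_t(Z_t)+\frac{(\tilde L_t\bullet(Z-Z_t))^2}{2B^2}.$$

Add $\eta\tilde L_t\bullet Z$ to both sides and complete the square:

$$F_{t+1}(Z)\ge F_t(Z_t)+\eta L_t\bullet X_t-\eta^2B^2/2 .$$

Apply this with $Z=Z_{t+1}\in\mathcal C_{t+1}\subseteq\mathcal C_t$ for $t<T$, and with $Z=Z^*$ for $t=T$. Summing over $t$ and using (6) proves the lemma. ∎

With the ordinary clock, the lemma already strengthens Theorem 1 in its full generality.

**Theorem 3 (Arbitrary decision sets).** *Under the hypotheses of Theorem 1, the lifted FTRL with suitable parameters satisfies, for all $U_1,\dots,U_T\in\mathcal K$ and every realization,*

$$\sum_tL_t\bullet(X_t-U_t)\le\frac1\eta\Big(H_0+\frac{V_2\log_2^2(2T)}{\mu+\epsilon}\Big)+2\eta g^2k^2(\mu+\epsilon)^2T,$$

*where $H_0=R_\epsilon(U_1)-\min_{\mathcal K}R_\epsilon$.*

**Proof.** Take $c_i(t)=t-1$, $u_i(c)=v_i(c+1)$, $\theta=0$, $h=\lfloor\log_2T\rfloor$ and $w_l=(\mu+\epsilon)/(h+1)$. Level $h$ has at most one node. Within each lower level, the intervals $[c^-,c]$ do not overlap. Hence $D_l\le V_2$ for all $l$. Apply Lemma 5 with $B=2gk(\mu+\epsilon)$, which Lemma 4 permits. ∎

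For a fixed comparator we have $V_2=0$. The term $\mu+k\epsilon$ of Theorem 1 becomes $\mu+\epsilon$, and the constant $36e^2$ becomes 2. On $\mathcal K_{\beta,\tau}$ we have $H_0\le\tau/\epsilon$, so the choice $\epsilon=\mu=k\beta$ lowers $k^2$ to $k^{3/2}$.

To make the drift term tight, we let the clock of a row advance only when the losses involve that row.

**Lemma 6 (Clocks driven by the losses).** *Let $p\ge2$ and $k\le S\le kT$. There is an efficient unconstrained algorithm with regret at most $18\mathcal R_p(S)$ against every $(p,S)$-sequence, for all losses in $\bar{\mathcal L}_{k,g}$.*

**Proof.** Put $\pi_i(t)=\|(L_t)_i\|_1/(gk)$. Then $0\le\pi_i(t)\le1$ and $\sum_{i,t}\pi_i(t)\le kT$. Run the lifted FTRL on the decision set $\mathcal K_{\beta,N\beta}$ with

$$c_i(t)=\Big\lfloor\sum_{s<t}\pi_i(s)\Big\rfloor,\quad h=m,\quad\theta=1,\quad\epsilon=k\beta,\quad w_l=\frac{k\beta\,\gamma_{m-l}}{\Gamma_p}.$$

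A clock skips no value. Let $u_i(c)$ be the value of $v_i$ in the first round with $c_i(t)=c$. Then $\hat U_t\in\mathcal K_{\beta,N\beta}$ and $\hat U_1=U_1$.

*Regret against $\hat U_t$.* Lemma 4 permits $B=3gk^2\beta$. Since $0\le R^1(X)+N\log\epsilon\le\mathrm{Tr}(X)/\epsilon$ for $X\succeq0$, we have $H\le\tau/(k\beta)$.

The sum $D_l$ has at most $kT/2^l<2S2^{m-l}$ terms. For $l<m$, the terms of one row are increments over non-overlapping time intervals. Hölder's inequality gives

$$D_l\le4\beta\,(2S2^{m-l})^{1-2/p}S^{2/p}\le8\beta S\gamma_{m-l}^2 .$$

The final bound also holds for $l=m$, since each term is at most $4\beta$. Therefore $\sum_lD_l/w_l\le8S\Gamma_p^2/k$. With $\eta$ tuned to these bounds, Lemma 5 gives regret at most

$$3gk^2\beta\sqrt{2T\Big(\frac{\tau}{k\beta}+\frac{8S\Gamma_p^2}{k}\Big)}\le12\,\mathcal R_p(S).$$

*From $\hat U_t$ to $U_t$.* Put $d_i(t)=\|v_i(t)-u_i(c_i(t))\|/(2\sqrt\beta)$. Then $|\hat U_t(i,j)-U_t(i,j)|\le2\beta(d_i(t)+d_j(t))$.

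The rounds in which $c_i$ has a given value form an interval, and $\pi_i$ sums to at most 2 over it. The largest $d_i(t)$ on this interval comes from an increment of $v_i$ inside the interval. Hence $\sum_{i,t}\pi_i(t)d_i(t)^p\le2S$. By Hölder's inequality,

$$\sum_tL_t\bullet(\hat U_t-U_t)\le4\beta gk\sum_{i,t}\pi_i(t)d_i(t)\le4\beta gk\,(kT)^{1-1/p}(2S)^{1/p}.$$

Since $p\ge2$ and $kT/(2S)<2^m$, this is at most $4\sqrt2\,gk^{3/2}\beta\sqrt{ST}\,\gamma_m\le6\mathcal R_p(S)$. ∎

### 5.3. The minimax regret

The lower bound needs a path of small variation that correlates with random signs. We construct it in Appendix A.

**Lemma 7 (A path that follows random signs).** *Let $p\ge1$ and $k\le S\le kT$, and let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. There are $\psi_1,\dots,\psi_T\in[-1/4,1/4]$, depending on the signs, such that*

$$|\psi_t-\psi_s|^p\le2^{-m}|t-s|\ \text{ for all }s,t,\qquad\mathbb E\sum_t\varepsilon_t\psi_t\ge\frac{\Gamma_p}{1200}\sqrt{ST/k}.$$

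We can now put the lemmas together.

**Theorem 4 (Main theorem).** *Let $\mathcal K\subseteq\mathcal K_{\beta,\tau}$ be a decision set, and let $\mathcal R_p(S)$ be as in (2).*

**(a)** *There is a deterministic algorithm with regret $O(\mathcal R_p(S))$ against every $(p,S)$-sequence, for all losses in $\bar{\mathcal L}_{k,g}$, simultaneously for all $p\ge1$ and $k\le S\le kT$.*

**(b)** *Given $p\ge2$ and $k\le S\le kT$, an efficient algorithm has regret at most $36\mathcal R_p(S)$ in the same setting.*

**(c)** *Let $\mathcal K=\mathcal K_{\beta,\tau}$ with $k\le\tau/\beta\le\min(N,kT)$, and let $p\ge1$ and $k\le S\le kT$. For every algorithm, randomized or not, there are losses in $\mathcal L_{k,g}$ and a $(p,S)$-sequence on which the expected regret is at least $\mathcal R_p(S)/2400$.*

**Proof.** Part (a) follows from Lemmas 1 and 3, and part (b) from Lemmas 1 and 6.

For (c) we use losses $L_t=-g\varepsilon_t\mathbf 1_\Theta\mathbf 1_\Theta^{\mathsf T}$, with independent uniform signs $\varepsilon_t$ and blocks $\Theta$ of $k$ indices. Every algorithm then has expected loss 0. We give two constructions.

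First, take $n=\lfloor\tau/(k\beta)\rfloor$ disjoint blocks. Use each for $\lfloor T/n\rfloor\ge1$ rounds, and use the zero loss in the remaining rounds. Let $U\in\mathcal K_{\beta,\tau}$ be the sum of $\beta\mathbf 1_\Theta\mathbf 1_\Theta^{\mathsf T}$ over the blocks whose signs have a positive sum. By (F3), the expected regret against $U$ is at least

$$gk^2\beta\,\frac n2\sqrt{\lfloor T/n\rfloor/2}\ \ge\ \tfrac16\,gk^{3/2}\sqrt{\beta\tau T}.$$

Second, use one block $\Theta$ in all rounds. With $\psi$ from Lemma 7, let $v_i(t)$ be the scalar $\sqrt{\beta(1/2+\psi_t)}$ for $i\in\Theta$, and 0 otherwise. The Gram matrices lie in $\mathcal K_{\beta,\tau}$. The square root is 1-Lipschitz on $[1/4,3/4]$, so

$$V_p\le k\beta^{p/2}T2^{-m}\le2\beta^{p/2}S\le(2\sqrt\beta)^pS .$$

The expected regret is $gk^2\beta\,\mathbb E\sum_t\varepsilon_t\psi_t\ge gk^{3/2}\beta\sqrt{ST}\,\Gamma_p/1200$.

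The larger of the two bounds is at least $\mathcal R_p(S)/2400$, and some outcome of the signs attains it. ∎

Since $\Gamma_1<4$, part (a) gives regret $O(gk^{3/2}\sqrt{\beta(\tau+\beta S)T})$ against $S$ changes. In the range of part (c), the comparator may thus replace $\tau/\beta$ vectors at times of its choice, and the minimax regret keeps the order it has for a fixed matrix. The case $k=1$ extends Theorem 2 in the same way.

### 5.4. The price of efficiency

For $p<2$, every $(p,S)$-sequence is a $(2,S)$-sequence. So part (b) gives regret $O(\mathcal R_2(S))$ efficiently, with an extra factor $\log(2kT/S)$ in the drift term. We now give a conditional proof that this factor is needed. No other result of the paper depends on the assumption below.

Let $\mathcal D$ be a distribution on $\{\pm1\}^d$. An instance consists of $n$ samples $(j_a,y_a)$, $a\in[n]$, where the $j_a$ are independent uniform $d$-tuples of distinct elements of $[n]$. In the *null* model, the $y_a\in\{\pm1\}^d$ are independent and uniform. In the *planted* model, $y_{a,r}=x_{j_{a,r}}z_{a,r}$, where $x\in\{\pm1\}^n$ is uniform and the $z_a\sim\mathcal D$ are independent.

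**Assumption 1 (Planted constraint satisfaction).** *Fix $d$ and a pairwise independent $\mathcal D$ with uniform marginals and full support. No randomized polynomial-time test distinguishes the two models with advantage bounded away from 0 for all large $n$.*

Feldman et al. (2018) prove hardness of this kind for statistical query algorithms. Full support excludes the usual attack by Gaussian elimination.

**Theorem 5 (Conditional lower bound).** *Under Assumption 1, there is an absolute $c>0$ with the following property. Let $d$ be a sufficiently large power of 4, and let $N=\tau=2n$, $\beta=g=1$, $k=2$, $S=n$ and $T=dn$. For infinitely many $n$, any given polynomial-time algorithm on $\mathcal K_{\beta,\tau}$ and $\mathcal L_{k,g}$ has worst-case expected regret at least $c\sqrt{ST}\log(T/S)$ against sequences with at most $S$ changes.*

For these parameters the minimax regret is $O(\sqrt{ST})$, by Theorem 4(a).

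**Proof.** Narayanan (2018, Theorem 1) constructs, for such $d$, pairwise independent uniform signs with $\mathbb E\max_{r\le d}|z_1+\dots+z_r|\ge c_1\sqrt d\log d$, where $c_1>0$ is absolute. Let $\mathcal D$ be the equal mixture of their law and the uniform distribution.

Given an instance, play the rounds $(a,r)\in[n]\times[d]$ in lexicographic order. The loss matrix of round $(a,r)$ has the value $-y_{a,r}$ at position $(a,n+j_{a,r})$ and at its transpose, and is zero elsewhere. Let $\Lambda\in[-2T,2T]$ be the total loss of the algorithm. In the null model, $\mathbb E\Lambda=0$.

In the planted model, let $r_a$ maximize $|z_{a,1}+\dots+z_{a,r}|$. Put $v_{n+j}(t)=x_j$ for all $t$. Let $v_a(t)$ be the sign of the maximizing sum up to and including round $(a,r_a)$, and 0 afterwards. This sequence has at most $n$ changes. Its loss is $-2\sum_a\max_r|z_{a,1}+\dots+z_{a,r}|$, whose expectation is at most $-c_1n\sqrt d\log d$.

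Take $c=c_1/2$, and suppose that the worst-case expected regret is below $cn\sqrt d\log d$ for all large $n$. Then $\mathbb E\Lambda\le-cn\sqrt d\log d$ in the planted model. The test that answers "planted" with probability $1/2-\Lambda/(4T)$ has advantage at least $c\log d/(4\sqrt d)$. This does not depend on $n$, which contradicts Assumption 1. ∎

## 6. Online matrix prediction with drifting comparators

### 6.1. Reduction to OLO

In online matrix prediction (OMP), round $t$ presents a pair $(i_t,j_t)\in[n_1]\times[n_2]$. The algorithm answers $\hat y_t\in[-1,1]$ and pays $\ell_t(\hat y_t)$, where $\ell_t$ is convex and $G$-Lipschitz. We compare with matrices $W_t(i,j)=\langle a_i(t),b_j(t)\rangle\in[-1,1]$. In every round, each of the $n_1+n_2$ vectors has squared norm at most $\beta$, and the squared norms sum to at most $\tau$.

We linearize as Hazan et al. (2012) do. Let $N=n_1+n_2$ and

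$$\mathcal K=\{X\in\mathcal K_{\beta,\tau}:|X_{i,n_1+j}|\le1\text{ for all }i\in[n_1],\ j\in[n_2]\}.$$

Answer $\hat y_t=X_t(i_t,n_1+j_t)$. Let $L_t$ carry half of a subgradient of $\ell_t$ at $\hat y_t$, chosen in $[-G,G]$, at this position and at its transpose. Then $L_t\in\mathcal L_{2,G/2}$. The Gram matrix $U_t$ of all the $a_i(t)$ and $b_j(t)$ lies in $\mathcal K$, and convexity gives

$$\ell_t(\hat y_t)-\ell_t(W_t(i_t,j_t))\le L_t\bullet(X_t-U_t).$$

### 6.2. Applications

Theorem 4 with $k=2$ yields the first corollary directly.

**Corollary 6 (Collaborative filtering with drifting users and items).** *Let $2\le S\le2T$, and suppose that the paths of the user and item vectors have total length at most $2\sqrt\beta S$. Then regret $O(G\sqrt{\beta(\tau+\beta S)T})$ is achievable. An efficient algorithm achieves*

$$O\big(G\sqrt{\beta\tau T}+G\beta\sqrt{ST}\log(4T/S)\big).$$

In the next two problems $G=O(1)$ and $1\le S\le T$.

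**Corollary 7 (Online max cut).** *Against a cut of $n$ vertices that undergoes $S$ single-vertex moves, regret $O(\sqrt{(n+S)T})$ is achievable. An efficient algorithm achieves $O(\sqrt{nT}+\sqrt{ST}\log(2T/S))$.*

**Proof.** For a cut $x\in\{\pm1\}^n$, take $a_i=x_i$ and $b_j=-x_j$. Then $\beta=1$ and $\tau=2n$, and each move changes two vectors. ∎

**Corollary 8 (Online gambling).** *Let a ranking of $n$ teams undergo $S$ moves, each of which reinserts one team at an arbitrary position. An efficient algorithm achieves regret*

$$O\big(\log(n+S)\,(\sqrt{nT}+\sqrt{ST}\log(2T/S))\big).$$

**Proof.** Keep the ranking as a list. At each move, leave the old entry in place as an inactive entry and insert a new one. Label the $n+S$ entries of the final list, in order, by binary strings of length $\beta=\lceil\log_2(n+S)\rceil$.

Let $a_i(t)$ be the indicator vector of the strings $s$ such that $s0$ is a prefix of the current label of team $i$. Define $b_j(t)$ in the same way with $s1$. Then $\langle a_i(t),b_j(t)\rangle$ is 1 if $i$ precedes $j$, and 0 otherwise. We may take $\tau=2n\beta$, and each move changes at most two vectors. ∎

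## 7. Conclusion

We extended the regret bound for sparse loss matrices from a fixed comparator to comparators with moving Gram vectors, and matched the extension with a lower bound for every $p$-variation. The log-determinant attains the minimax rate efficiently for $p\ge2$. For $p<2$ our optimal algorithm takes exponential time, and under Assumption 1 no polynomial-time algorithm attains its bound in general.

Three questions remain: (i) reducing the order $NT$ of the lifted matrices, (ii) extending Theorem 5 to ratios $T/S$ that grow with the dimension, and (iii) finding the best absolute constants.

## Appendix A. Proof of Lemma 7

We use a Faber–Schauder sum of tent functions with signs fitted to $\varepsilon$.

*One scale.* For $0\le j\le m$, let $\ell_j=2^{m-j}\le T$. Place $\lfloor T/\ell_j\rfloor$ consecutive intervals of length $\ell_j$ in $[0,T]$, starting at 0. For such an interval $I$, put

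$$\chi_I(t)=\frac{2}{\ell_j}\,\mathrm{dist}\big(t-\tfrac12,\ \mathbb R\setminus I\big),\qquad t\in[T].$$

The $\ell_j$ nonzero values of $\chi_I$ have mean at least $1/2$, so $\sum_t\chi_I(t)^2\ge\ell_j/4$. Let

$$\psi^{(j)}_t=\sum_I\mathrm{sign}\Big(\sum_s\varepsilon_s\chi_I(s)\Big)\chi_I(t).$$

Then $|\psi^{(j)}_t|\le1$ and $|\psi^{(j)}_t-\psi^{(j)}_s|\le2\min(1,|t-s|/\ell_j)$. By (F3) and $\ell_j\le kT/(S2^j)$,

$$\mathbb E\sum_t\varepsilon_t\psi^{(j)}_t\ge\frac{T}{2\ell_j}\sqrt{\frac{\ell_j}{8}}\ge\frac{2^{j/2}}{6}\sqrt{ST/k}. \tag{7}$$

*Combining the scales.* Let $\mathcal J=\{0\}$ if $p<3/2$, let $\mathcal J=\{m\}$ if $p>3$, and let $\mathcal J=\{0,\dots,m\}$ otherwise. Define

$$\psi_t=\frac1{20}\sum_{j\in\mathcal J}2^{-j/p}\psi^{(j)}_t .$$

In the first two cases, the $\gamma_j$ decay geometrically away from the chosen index, with ratio at most $2^{-1/6}$. So in all cases $\sum_{j\in\mathcal J}\gamma_j\ge(1-2^{-1/6})\Gamma_p\ge\Gamma_p/10$. Together with (7), this proves the bound on the expectation.

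In all cases $\sum_{j\in\mathcal J}2^{-j/p}\le1/(1-2^{-1/3})<5$. Hence $|\psi_t|\le1/4$.

*Increments.* For $s\ne t$, put $x=2^{-m}|t-s|$. Then

$$|\psi_t-\psi_s|\le\frac{x^{1/p}}{10}\sum_{j\in\mathcal J}\min\big((2^jx)^{-1/p},\ (2^jx)^{1-1/p}\big).$$

Each term is at most 1, which settles the cases with $|\mathcal J|=1$. For $3/2\le p\le3$, each term is at most $\min((2^jx)^{-1/3},(2^jx)^{1/3})$, so the sum is at most $2/(1-2^{-1/3})<10$. Therefore $|\psi_t-\psi_s|\le x^{1/p}$. ∎
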